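\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pstep}[1]{\par\smallskip Step #1.\ }

\title{Dual Utility and the Existence of Monotone Equilibrium\\in Multiunit Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

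\begin{document}
\maketitle

\begin{abstract}
We determine which risk-averse preferences guarantee a monotone pure-strategy equilibrium in discriminatory multiunit auctions. Bidders have independent private types with densities and nonincreasing marginal values. Their preferences over surplus lotteries are continuous and strictly monotone, but need not be expected utility. If every bidder follows Yaari's dual theory, then at every supply the discriminatory, highest-losing-bid, and lowest-winning-bid auctions each have a monotone equilibrium without overbidding. If one bidder departs from the dual theory on nonnegative lotteries, and one of her rivals is risk averse or dual, then for some supply and some full-support densities the discriminatory auction has no monotone equilibrium. The guarantee therefore survives strict risk aversion of the dual kind. It fails under disappointment aversion, even when there are no wealth effects.
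\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

Government debt, electricity, and import quotas are commonly sold in uniform-price or discriminatory auctions. Equilibria of these auctions can rarely be written down, so their analysis leans on one qualitative property: a bidder with higher marginal values submits higher bids. With risk-neutral bidders and independent private values, an equilibrium with this property exists \citep{Reny1999,McAdams2003,McAdams2006,JacksonSwinkels2005}.

Bidders in these markets appear to be risk averse \citep{ArmantierSbai2006,Hafner2023}, and for such bidders the theory has been largely negative. \citet{McAdams2007} gives a uniform-price auction without an undominated monotone equilibrium. \citet{Reny2011} shows that single crossing fails in the usual order on types, and he obtains existence by changing the order. \citet{HeSunXu2026} prove that the failure is universal. For any profile of concave utilities, one of them strictly concave, they find a supply and type distributions that preclude monotone equilibrium under discriminatory pricing. With three or more units, they likewise preclude admissible monotone equilibrium under uniform pricing. They conclude that risk aversion and monotonicity are fundamentally in conflict.

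In all of this work, risk aversion means a concave utility for money. A dealer who is charged for her expected shortfall is also risk averse, and so is a bidder who dislikes losses or disappointment. Neither maximizes expected utility. This leaves a basic question open. Is risk aversion itself the obstacle? If it is not, exactly which attitudes toward risk preserve monotone equilibrium?

We study this question for all continuous preferences that strictly respect first-order stochastic dominance. The dividing line is the dual theory of \citet{Yaari1987}, in which a bidder is linear in money and expresses her attitude to risk by weighting probabilities. We prove two theorems, both for independent private types with densities. First, if all bidders are dual, then the discriminatory auction and both standard uniform-price auctions have a monotone equilibrium without overbidding. This holds for every supply and all continuous, strictly increasing weighting functions, which may differ across bidders. Second, suppose that one bidder is not dual on nonnegative lotteries and that one of her rivals is risk averse or dual. Then there are a supply and densities, bounded above and away from zero, for which the discriminatory auction has no monotone equilibrium.

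Among risk-averse bidders, the dual theory is thus necessary and sufficient for monotone equilibrium to exist in every discriminatory auction. Risk neutrality is the only preference that is both dual and expected utility. The classical existence result for private values and the discriminatory theorem of \citet{HeSunXu2026} are the two expected-utility cases of this characterization. Outside expected utility, the line falls in a less obvious place. Mixtures of the mean and expected shortfall, and moderate loss aversion in the sense of \citet{KoszegiRabin2007} with linear consumption utility, guarantee monotone equilibrium. The disappointment aversion of \citet{Gul1991} does not, even with linear utility, where it has no wealth effects at all.

The existence theorem rests on a simple observation. Whatever her rivals do, a bidder's quantity and price lie on the demand curve that she submitted. If she does not overbid, her surplus rises as the outcome moves down that curve. Rivals' bids are multidimensional and have no natural ranking, but her own outcomes are always ranked. A dual bidder therefore adds up the increments of her surplus along the curve, each multiplied by the weighted probability of reaching it. Her objective splits into one term per unit, as it does under risk neutrality.

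The converse is harder, since we may choose only the supply and the type distributions. The auction dictates the payoffs, and equilibrium dictates the beliefs. We use a rival with very high values and random demand to create several states, each leaving the bidder a different quantity. In one state the bidder can try to buy a small extra block, at the cost of raising her bids on all earlier units. We show that monotone equilibrium is impossible if a low type finds this trade worthwhile at a price at which a higher type rejects it. A single trade of this kind says little about a preference. By chaining many small trades, we show that a preference with no such reversal must be dual. No differentiability is assumed.

The closest result on preferences is due to \citet[Theorem 4.2 and Proposition 4.3]{Whitmeyer2026}. He characterizes dual utility by monotone comparative statics, and by pure-equilibrium existence, across all finite problems with statewise increasing differences and a common ranking of states. His necessity argument chooses the payoffs freely, whereas ours must work within the rules of one auction. His sufficiency argument, which builds on \citet{Quiggin1991}, needs complementarities between players and a ranking of states that does not depend on the action. Multiunit auctions need not have either. The final step of our representation argument parallels \citet{Schmeidler1986}.

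Our paper also relates to work on single-object auctions without expected utility. \citet{Volij2002} proves payoff equivalence for dual bidders, and \citet{GershkovEtAl2022} derive optimal auctions under constant risk aversion in the sense of \citet{SafraSegal1998}. That class contains both the dual theory and linear disappointment aversion, which our theorems separate. On the technical side, separability across units is the key to the risk-neutral theory in \citet{McAdams2003}. Our treatment of overbids and ties follows \citet{HeSunXu2026}, and the treatment of ties goes back to \citet{Reny1999} and \citet{JacksonSwinkels2005}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:dual} gives the existence theorem, and Section~\ref{sec:other} gives the converse and its applications. Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{app}.

\section{The model}\label{sec:model}

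The auction is that of \citet{HeSunXu2026}, and only the preferences are more general. A seller offers $m$ identical units to $n\ge2$ bidders. A bidder's type is her vector of marginal values, an element of
\[
T_m=\{t\in[0,1]^m:t_1\ge\cdots\ge t_m\}.
\]
Types are private and independent across bidders, and each has a Lebesgue density. We write $U_A$ for the uniform distribution on $A$ and $\one$ for a vector of ones. Vectors are ordered coordinatewise, and $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

A bid is a vector in $B_m=\{b\in\R_+^m:b_1\ge\cdots\ge b_m\}$. All unit bids are ranked, first by amount, then by a uniformly random priority order of the bidders, and then by unit index. The top $m$ win. Under \emph{discriminatory pricing}, each winning bid is paid. Under \emph{uniform pricing}, every unit costs $p$, which is either the highest losing bid or the lowest winning bid. A bidder who wins $Q$ units has surplus $S$ equal to $t_1+\cdots+t_Q$ minus her payment.

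For a given bidder, let $c_j$ be the $(m-j+1)$st highest rival bid, and put $c_{m+1}=\infty$ and $b_{m+1}=0$. Her $j$th bid wins exactly when at most $m-j$ rival bids rank above it. It therefore wins if $b_j>c_j$ and loses if $b_j<c_j$. Whether it wins does not depend on her other bids, and raising it never makes it lose.

A \emph{preference} is a certainty equivalent $C(S)$, defined for bounded random variables and depending only on the law of $S$, with the following properties.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item $C(s)=s$ for every constant $s$.
\item If $S\le S'$ almost surely, then $C(S)\le C(S')$. The inequality is strict if $\Prb(S<S')>0$.
\item If $S_\nu$ is uniformly bounded and converges in law to $S$, then $C(S_\nu)\to C(S)$.
\end{enumerate}
Bidder $i$ has a commonly known preference $C_i$. She is \emph{risk averse} if $C_i(S)\le\E S$ for all $S$. This includes risk neutrality and every strictly increasing concave utility. She is \emph{dual} if there is a continuous, strictly increasing $g_i:[0,1]\to[0,1]$, with $g_i(0)=0$ and $g_i(1)=1$, such that
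\begin{equation}\label{eq:dual}
C_i(S)=\int_0^\infty g_i\bigl(\Prb(S>s)\bigr)\dd s\qquad\text{for every bounded }S\ge0.
\end{equation}
We do not restrict how a dual bidder treats losses, since she can always avoid them. If $g_i(x)<x$ on $(0,1)$, she values every nondegenerate nonnegative lottery strictly below its mean.

An \emph{equilibrium} is a profile of measurable strategies $\sigma_i:T_m\to B_m$ such that, for almost every $t_i$, the bid $\sigma_i(t_i)$ maximizes over $B_m$ the certainty equivalent of bidder $i$'s surplus. The uncertainty she evaluates comes from rivals' types and the priority order. The equilibrium is \emph{monotone} if each $\sigma_i$ is nondecreasing on a set of probability one. It has \emph{no overbidding} if $\sigma_i(t_i)\le t_i$ almost everywhere. Deviations are never restricted in this way.

\section{Auctions with dual bidders}\label{sec:dual}

We begin with existence, which holds under all three pricing rules.

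\begin{theorem}[Existence with dual bidders]\label{thm:exist}
Suppose that every bidder is dual. For every supply and all independent type densities, the discriminatory auction and each of the two uniform-price auctions have a monotone equilibrium with no overbidding.
\end{theorem}

The first step is to limit attention to bids below values. The next lemma is a statewise comparison from \citet{HeSunXu2026}, and its short proof is repeated in the appendix.

\begin{lemma}\label{lem:cap}
Fix a type $t$, a bid $b$, the rival bids, and the priority order. Under each pricing rule, the surplus from $b\wedge t$ is nonnegative and is at least the surplus from $b$. Under discriminatory pricing it is at least $\sum_{j\le Q}(t_j-b_j)_+$, where $Q$ is the quantity that $b$ wins.
\end{lemma}

An example shows how the dual theory removes the incentive that breaks monotonicity under expected utility.

\begin{example}\label{ex:dual}
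Consider the choice behind Example 1 of \citet{HeSunXu2026}. There are three units and highest-losing-bid pricing. With probability $x$ the rival wants one unit and bids a small amount $c$ for it. Otherwise she takes two units. A bidder who does not compete earns $t_1+t_2$ in the first case and $t_1$ in the second. If she bids just above $c$ for her last two units, she earns $t_1+t_2+t_3-3c$ and $t_1-c$. Under a strictly concave utility, a higher $t_2$ makes the gain in the first case worth less, so a higher type may stop competing. For a dual bidder with $c<t_3/3$, the advantage of competing is
\[
(t_3-3c)\,g(x)-c\,\bigl(1-g(x)\bigr).
\]
Risk aversion lowers $g(x)$ and discourages her from competing. But $t_2$ has dropped out of the comparison.
\end{example}

The same cancellation occurs against arbitrary rival strategies.

\begin{lemma}\label{lem:separable}
Fix a dual bidder, her rivals' strategies, and one of the three pricing rules. There are functions $G_j$ and $\Gamma_j$ on $[0,1]$, with $G_j$ nondecreasing, such that for every type $t$ and every bid $b\le t$,
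\begin{equation}\label{eq:separable}
C(S)=\sum_{j=1}^m\bigl[t_jG_j(b_j)-\Gamma_j(b_j)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $S$ is a finite nonnegative combination of indicators of nested events. By \eqref{eq:dual}, $C(S)$ is the same combination of the weighted probabilities $g(\Prb(\cdot))$ of those events. Let $G_j(y)$ be the weighted probability that a $j$th bid of $y$ wins.

Under discriminatory pricing, $S=\sum_j(t_j-b_j)1_{\{Q\ge j\}}$. Thus \eqref{eq:separable} holds with $\Gamma_j(y)=yG_j(y)$.

Under uniform pricing, every winning bid is at least $p$ and every bid above $p$ wins. The rebate $\sum_{j\le Q}(b_j-p)$ is therefore the area under the bid schedule above the price, and
\[
S=\sum_{j=1}^m(t_j-b_j)1_{\{Q\ge j\}}+\sum_{j=1}^m j\int_{b_{j+1}}^{b_j}1_{\{p<x\}}\dd x.
\]
All events in this expression are nested. Indeed, if $x\le b_j$, then $p<x$ implies $Q\ge j$. If $x>b_j$, then $Q\ge j$ implies $p<x$. The integrands are monotone in $x$, so their Riemann sums converge uniformly. We may therefore replace each indicator by its weighted probability to obtain $C(S)$.

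For $x\in(b_{j+1},b_j)$, exactly $j$ of the bidder's own bids are at least $x$. The event $\{p<x\}$ is then $\{c_j<x\}$ under highest-losing-bid pricing and $\{c_{j+1}<x\}$ under lowest-winning-bid pricing. Let $F_j(x)$ be the weighted probability of the relevant event in $c_j$ or $c_{j+1}$. It does not depend on $b$. With $F_0=0$, collecting terms gives \eqref{eq:separable} with
\begin{equation}\label{eq:Gamma}
\Gamma_j(y)=yG_j(y)-\int_0^y\bigl[jF_j(x)-(j-1)F_{j-1}(x)\bigr]\dd x.\qedhere
\end{equation}
\end{proof}

The objective \eqref{eq:separable} is separable in the bids and has increasing differences in $(t,b)$. It is not linear in the rivals' bid distributions, so existence theorems for expected-utility games do not apply directly. In the appendix we find fixed points on finite grids and then pass to continuous bids.

\begin{remark}\label{rem:examples}
Two familiar models are dual. The first puts weight $\lambda\in[0,1)$ on the average of the worst fraction $\eta\in(0,1)$ of outcomes and weight $1-\lambda$ on the mean. It has $g(x)=(1-\lambda)x+\lambda(x-1+\eta)_+/\eta$. The second is the choice-acclimating model of \citet{KoszegiRabin2007} with linear consumption utility and piecewise linear gain-loss utility. It evaluates $S$ at $\E S-\frac\lambda2\E|S-S'|$, where $S'$ is an independent copy of $S$ and $\lambda\in[0,1]$. It has $g(x)=x-\lambda x(1-x)$; see \citet{MasatliogluRaymond2016}. Both weighting functions are convex. By Jensen's inequality, such bidders cannot gain by randomizing either.
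\end{remark}

\section{Discriminatory auctions with other bidders}\label{sec:other}

We now show that every other preference can destroy monotone equilibrium.

\begin{theorem}[Nonexistence outside the dual theory]\label{thm:nonexist}
Fix $n\ge2$ and preferences $C_1,\ldots,C_n$. Suppose that bidder 1 is not dual and that bidder 2 is risk averse or dual. There are a supply $m$ and independent type densities, bounded above and away from zero on $T_m$, under which the discriminatory auction has no monotone equilibrium.
\end{theorem}

Bidder 1 need not be risk averse, and bidders $3,\ldots,n$ may have any preferences. The theorem imposes no restriction on overbidding, and the supply depends on the preferences. Together with Theorem~\ref{thm:exist}, it gives the characterization.

\begin{corollary}\label{cor:char}
Fix $n\ge2$. Suppose that all bidders are risk averse, or that at least one bidder is dual. The following statements are equivalent.
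\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every bidder is dual.
\item For every supply and all independent type densities, each of the three auctions has a monotone equilibrium with no overbidding.
\item For every supply and all independent type densities that are bounded above and away from zero, the discriminatory auction has a monotone equilibrium.
\end{enumerate}
\end{corollary}

In particular, the dual preferences form the largest class that contains risk neutrality and guarantees monotone equilibrium in discriminatory auctions.

To describe the proof, consider $N$ equally likely states. For $X\in\R^N$, let $f(X)$ be bidder 1's certainty equivalent of the lottery that pays $X_l$ in state $l$. The function $f$ is continuous and strictly increasing in each coordinate, and $f(s\one)=s$. Let
\[
\cK=\{X\in\R^N:0<X_1<\cdots<X_N\},
\]
with closure $\overline\cK$, and let $e_k$ be the $k$th unit vector. Lowercase letters denote increments, so that $x_l=X_l-X_{l-1}$ and $y_l=Y_l-Y_{l-1}$, with $X_0=Y_0=0$.

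\begin{definition}\label{def:reversal}
A \emph{reversal} consists of integers $1\le k\le N$, vectors $X\in\cK$ and $Y\in X+\overline\cK$, positive integers $d_1,\ldots,d_k,\Delta$, and numbers $a,z>0$ with two properties. First,
\begin{equation}\label{eq:ordered}
\frac{x_1}{d_1}\ge\cdots\ge\frac{x_k}{d_k}\ge\frac a\Delta,\qquad
\frac{y_1}{d_1}\ge\cdots\ge\frac{y_k}{d_k}\ge\frac a\Delta,\qquad
a<x_{k+1}\text{ if }k<N.
\end{equation}
Second, the vector $q\in\R^N$ with $q_l=d_1+\cdots+d_{\min\{l,k\}}$ satisfies
\begin{equation}\label{eq:reversal}
f\bigl(X+ae_k-z(q+\Delta\one)\bigr)>f(X),\qquad f(Y+ae_k-zq)<f(Y).
\end{equation}
\end{definition}

Think of the supply as divided into lots. The quantity left to bidder 1 in state $l$ is worth $X_l$ to a low type and $Y_l$ to a high type. In state $k$ she receives $q_k$ lots and may compete for $\Delta$ more, which are worth $a$ to both types. Competing means bidding $z$ per lot on these and all earlier lots. In state $l$ this costs at least $zq_l$ and at most $z(q_l+\Delta)$. Condition \eqref{eq:ordered} keeps marginal values nonincreasing. Condition \eqref{eq:reversal} says that the low type would compete even at the larger cost, while the high type would not even at the smaller one.

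\begin{example}\label{ex:gul}
With linear utility, the certainty equivalent of a disappointment-averse bidder is the number $c$ that solves
\begin{equation}\label{eq:gul}
\E(S-c)_+=(1+\alpha)\E(c-S)_+,\qquad\alpha>0.
\end{equation}
It satisfies $C(\lambda S+s)=\lambda C(S)+s$ for $\lambda>0$, so there are no wealth effects. Take $\alpha=1$, which gives double weight to outcomes below $c$.

In three equally likely states, bidder 1 receives 10, 20, or 60 lots. Both types value the first 20 lots at 10 each. The low type values the next 40 lots at 2 each, and the high type values them at 8 each. Thus $X=(100,200,280)$, $Y=(100,200,520)$, and $q=(10,20,60)$. In the third state she may compete for one more lot, worth $a=2$, by bidding $z=0.018$.

The low type has $f(X)=170$. The middle state does not disappoint her, and her weights on the states are $(2,1,1)/4$. The high type has $f(Y)=224$. The same middle outcome does disappoint her, and her weights are $(2,2,1)/5$. The two changes in \eqref{eq:reversal} are
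\[
\frac{2-104z}{4}>0\qquad\text{and}\qquad\frac{2-120z}{5}<0.
\]
This is a reversal. Higher values make the high type more concerned about the middle state, where competing only raises her payment.
\end{example}

Theorem~\ref{thm:nonexist} follows at once from two propositions. The first concerns only bidder 1's preference. The second turns her reversal into an auction in which all bidders optimize.

\begin{proposition}\label{prop:dual}
If bidder 1 has no reversal, then she is dual.
\end{proposition}

\begin{proposition}\label{prop:auction}
Suppose that bidder 1 has a reversal and that bidder 2 is risk averse or dual. There are a supply $m$ and independent type densities, bounded above and away from zero on $T_m$, under which no equilibrium of the discriminatory auction has a monotone strategy for bidder 1.
\end{proposition}

The logic of Proposition~\ref{prop:auction} is as follows. We give bidder 2 values so high that she almost always wins nearly everything she wants. Some low type of bidder 1 then earns little more than $f(X)$. Almost all high types bid below $z$ for the contested lots, because they would regret a higher bid even if it won. Monotonicity forces the low types below $z$ as well. Bidder 2 then has no reason to bid much above $z$ in state $k$. But now the low type can outbid her and earn more than in equilibrium.

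We close the section by applying the theorem to two standard models. A \emph{rank-dependent} bidder \citep{Quiggin1982} has a continuous, strictly increasing utility $u:\R\to\R$ and applies a continuous, strictly increasing weighting function $w$ to the survival probabilities of $u(S)$. Expected utility is the case $w(x)=x$. Both this model and \eqref{eq:gul} satisfy (P1)--(P3), and \eqref{eq:gul} is risk averse.

\begin{corollary}\label{cor:models}
Suppose that bidder 2 is risk averse or dual. The conclusion of Theorem~\ref{thm:nonexist} holds if bidder 1 is rank dependent and $u$ is not affine on $[0,\infty)$. It also holds if her preference is given by \eqref{eq:gul} for any $\alpha>0$.
\end{corollary}

\begin{proof}
Suppose that a rank-dependent bidder is dual, with weighting function $g$ in \eqref{eq:dual}. Choose $\pi$ with $g(\pi)=1/2$, and put $\lambda=w(\pi)\in(0,1)$. Evaluating a binary lottery in both ways gives $u(\frac{s+s'}2)=(1-\lambda)u(s)+\lambda u(s')$ for $0\le s<s'$. For any two adjacent intervals of equal length, the increments of $u$ are therefore in the ratio $\rho=(1-\lambda)/\lambda$. Four adjacent intervals give $\rho^2=\rho$, so $\rho=1$. Since $u$ is continuous, it is affine on $[0,\infty)$.

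Under \eqref{eq:gul}, $f(0,0,1)=1/(3+2\alpha)$, $f(0,1,1)=2/(3+\alpha)$, and $f(0,1,2)=3/(3+\alpha)$. For a dual bidder, the third number would be the sum of the first two.
\end{proof}

The expected-utility case of Corollary~\ref{cor:models} contains Theorem 2 of \citet{HeSunXu2026}, with the same type space and the same requirements on the densities.

\section{Conclusion}\label{sec:conclusion}

Risk aversion is compatible with monotone equilibrium in multiunit auctions. With independent private values, dual bidders have a monotone equilibrium under discriminatory pricing and under both standard uniform prices, however strongly they overweight bad outcomes. Among risk-averse bidders, no other preference guarantees one in every discriminatory auction. What matters is whether the weight that a bidder gives to an outcome depends only on its rank. For applied work that needs both risk aversion and a general guarantee of monotone bidding, this points to probability weighting rather than curvature of utility.

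Two questions remain. Our converse concerns discriminatory pricing, and we have not characterized the preferences that guarantee monotone equilibrium under a uniform-price rule alone. The converse also lets the supply grow. At a fixed supply the class can be larger, as the two-unit existence result of \citet{HeSunXu2026} for constant absolute risk aversion shows.

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Theorem~\ref*{thm:exist}}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
A winner never pays more for a unit than she bid, so $b\wedge t$ gives nonnegative surplus on each unit that it wins. A winning bid with $b_j\le t_j$ is unchanged and still wins. This proves the claims for discriminatory pricing. Under uniform pricing, lowering bids weakly lowers the price and the quantity. If unit $j$ is won by $b$ but not by $b\wedge t$, then $t_j\le c_j$. The rival bid $c_j$ originally lost, so it was at most the original price. Hence each lost unit had nonpositive surplus.
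\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Fix one of the three pricing rules.

\pstep{1} We construct approximate equilibria on grids. For a positive integer $\nu$, let $A^\nu$ be the set of bids in $B_m$ with coordinates in $\{0,1/\nu,\ldots,1\}$. Put $A^\nu(t)=\{b\in A^\nu:b\le t\}$. Let $\pi=(\pi_1,\ldots,\pi_n)$ be a profile of distributions on $A^\nu$. For bidder $i$, take the functions of Lemma~\ref{lem:separable} when rivals bid independently according to $\pi$, and define
\[
\Phi(t,b)=\sum_{j=1}^m\bigl[t_j\bigl(G_j(b_j)+b_j/\nu\bigr)-\Gamma_j(b_j)\bigr].
\]
On $A^\nu(t)$, this differs from her certainty equivalent by an amount in $[0,m/\nu]$.

Let $t\le t'$. Suppose that $b$ maximizes $\Phi(t,\cdot)$ on $A^\nu(t)$ and that $b'$ maximizes $\Phi(t',\cdot)$ on $A^\nu(t')$. Then $b\wedge b'\in A^\nu(t)$ and $b\vee b'\in A^\nu(t')$. Separability and the monotonicity of $G_j$ give
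\[
\Phi(t',b\vee b')-\Phi(t',b')=\Phi(t',b)-\Phi(t',b\wedge b')\ge\Phi(t,b)-\Phi(t,b\wedge b')\ge0.
\]
Thus $b\vee b'$ is a maximizer at $t'$. It follows that each type has a greatest maximizer and that it is nondecreasing in the type. It is measurable, since it is determined by finitely many affine inequalities.

The function $G_j(y)+y/\nu$ is strictly increasing. For $b\ne b'$, the difference $\Phi(t,b)-\Phi(t,b')$ is therefore a nonconstant affine function of $t$. Hence almost every type has a unique maximizer. Since $g_i$ is continuous, the formulas for $G_j$ and $\Gamma_j$ show that $\Phi(t,b)$ is continuous in $\pi$. A unique maximizer thus remains the maximizer at nearby $\pi$. By dominated convergence, the law of the greatest maximizer is continuous in $\pi$.

Brouwer's theorem now gives a profile $\sigma^\nu$ of nondecreasing strategies with $\sigma_i^\nu(t)\in A^\nu(t)$. Against $\sigma^\nu_{-i}$, no bid in $A^\nu(t)$ improves the certainty equivalent of type $t$ by more than $m/\nu$.

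\pstep{2} We extract a limit. Pass to a subsequence along which every coordinate $\sigma^\nu_{ij}$ converges at all rational points in the interior of $T_m$. At an interior point $t$, the accumulation points of $\sigma^\nu_{ij}(t)$ lie between two bounds. These are the supremum of the limits at rational points strictly below $t$ and the infimum of the limits at rational points strictly above $t$. Along a line parallel to $\one$, the open intervals between the bounds are disjoint, so only countably many are nonempty. By Fubini's theorem, $\sigma_i^\nu$ converges almost everywhere. Let $\sigma_i$ be its coordinatewise limit superior. This is a measurable, nondecreasing strategy with $\sigma_i(t)\le t$.

Fix bidder $i$, and compute the thresholds $c_j$ from $\sigma_{-i}$. The thresholds under $\sigma^\nu_{-i}$ converge to them almost surely. Call a type $t$ \emph{generic} if $\sigma_i^\nu(t)\to\sigma_i(t)$ and $\Prb(c_j=t_j)=0$ for all $j$. Almost every type is generic. For such a type, let $Q^\nu$ and $S^\nu$ be her quantity and surplus under $\sigma^\nu$.

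For $b\le t$, let $Q^+(b)=\#\{j:b_j\ge c_j\}$ and let $S^+(b)$ be the corresponding surplus. These are her outcomes against $\sigma_{-i}$ if she wins all ties. The uniform prices do not depend on how ties are broken, and each of these units has nonnegative surplus. Hence $S^+(b)$ is at least her actual surplus from $b$.

\pstep{3} We show that, for generic $t$ and every $b\le t$,
\begin{equation}\label{eq:secure}
\liminf_\nu C_i(S^\nu)\ge C_i\bigl(S^+(b)\bigr).
\end{equation}
Fix $\delta>0$, and let $b^\nu\in A^\nu(t)$ be $(b+\delta\one)\wedge t$ rounded down to the grid. If $j\le Q^+(b)$, then almost surely $c_j<\min\{b_j+\delta,t_j\}$. Thus $b^\nu$ eventually wins at least $Q^+(b)$ units against $\sigma^\nu_{-i}$. In the limit, it pays at most $\delta$ more per unit than $b$ does. Any further units add nonnegative surplus. The limit inferior of its surplus is therefore almost surely at least $S^+(b)-m\delta$. By Step 1, (P2), and (P3), $\liminf_\nu C_i(S^\nu)\ge C_i(S^+(b)-m\delta)$. Letting $\delta\downarrow0$ gives \eqref{eq:secure}.

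\pstep{4} We show that ties do not matter in the limit. Write $Q^+$ and $S^+$ for the values at $b=\sigma_i(t)$. Almost surely, per-unit payments converge and eventually $Q^\nu\le Q^+$. Hence $\limsup_\nu S^\nu\le S^+$ almost surely.

We claim that $S^\nu\to S^+$ in probability. Otherwise, along a subsequence, $(S^\nu,S^+)$ converges in law to a pair $(S',S'')$ with $S'\le S''$ and $\Prb(S'<S'')>0$. Then $C_i(S^\nu)\to C_i(S')<C_i(S^+)$, contrary to \eqref{eq:secure}.

Consider unit $j=Q^+$ when $Q^+\ge1$. If $\sigma_{ij}(t)>c_j$, it is eventually won. If $\sigma_{ij}(t)=c_j$, its limiting price is $c_j$ under each pricing rule, and almost surely $t_j>c_j$. Losing it would keep $S^\nu$ below $S^+$ by a positive amount that does not depend on $\nu$. Therefore $\Prb(Q^\nu=Q^+)\to1$.

Integrate over own types and sum over bidders. The quantities under $\sigma^\nu$ sum to $m$, so $\sum_iQ_i^+=m$ almost surely. The actual quantities under $\sigma$ also sum to $m$ and satisfy $Q_i\le Q_i^+$. Hence $Q_i=Q_i^+$ almost surely.

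\pstep{5} For almost every $t$, the certainty equivalent from $\sigma_i(t)$ against $\sigma_{-i}$ is thus $C_i(S^+)=\lim_\nu C_i(S^\nu)$. By \eqref{eq:secure}, it is at least that from any $b\le t$. By Lemma~\ref{lem:cap}, it is at least that from any $b\in B_m$.
\end{proof}

\subsection{Proof of Proposition~\ref*{prop:dual}}

\begin{proof}
Suppose that there is no reversal, and fix $N$. All norms are sup norms.

\pstep{1} We restate the hypothesis. Multiplying $d_1,\ldots,d_k,\Delta$ by a common factor and dividing $z$ by that factor changes neither \eqref{eq:ordered} nor \eqref{eq:reversal}. We may therefore allow positive rational sizes. Whenever $X\in\cK$, $Y\in X+\overline\cK$, and \eqref{eq:ordered} holds,
\begin{equation}\label{eq:noreversal}
f\bigl(X+ae_k-z(q+\Delta\one)\bigr)\ge f(X)\quad\Longrightarrow\quad f(Y+ae_k-zq)\ge f(Y).
\end{equation}
Indeed, the left inequality is strict at every smaller positive $z$. The right inequality then holds at every such $z$, and it holds at $z$ itself by continuity.

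\pstep{2} We chain small trades. Fix $X^\circ\in\cK$. Choose positive rationals $d_1,\ldots,d_N$ that sum to one and make $x_l^\circ/d_l$ strictly decreasing in $l$. Put $\kappa=d_1$. Let $q^k$ be the vector of Definition~\ref{def:reversal} for state $k$, so that $\kappa\one\le q^k\le\one$. Choose a rational $\gamma\in(0,1)$ and a closed ball $\mathcal B$ of radius $\rho>0$ around $X^\circ$ such that every $X\in\mathcal B$ has increments $x_l>\gamma$ with $x_l/d_l$ decreasing. Then \eqref{eq:ordered} holds for all $X,Y\in\mathcal B$, every $k$, every rational $a\in(0,\gamma)$, and $\Delta=a/\gamma$.

Put $r=\kappa\rho/10$. Let $X$ and $X'$ be within $r$ of $X^\circ$, and let $Z\in\overline\cK$ have $\|Z\|\le r$. We claim that
\begin{equation}\label{eq:chain}
f(X')>f(X)\quad\Longrightarrow\quad f(X'+Z)\ge f(X+Z).
\end{equation}

Take a rational $a\in(0,\gamma)$ so small that $f(X'-a\one)>f(X)$, and put $\Delta=a/\gamma<1$. Start from $X^0=X$ and $Y^0=X+Z$. At stage $s$ we have $f(X^s)=f(X)$. If $X^s\le X'$, stop. Otherwise choose $k$ with $X^s_k<X'_k-a$. Such a $k$ exists because $f(X^s)<f(X'-a\one)$. Define
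\[
X^{s+1}=X^s+ae_k-z_s(q^k+\Delta\one),\qquad Y^{s+1}=Y^s+ae_k-z_sq^k,
\]
where $z_s$ solves $f(X^{s+1})=f(X^s)$. By continuity and strict monotonicity, there is a unique solution, and it lies in $(0,a/\kappa]$. With $\zeta_s=z_0+\cdots+z_{s-1}$, we have
\begin{equation}\label{eq:gap}
Y^s=X^s+Z+\Delta\zeta_s\one.
\end{equation}

A trade leaves coordinate $k$ below $X'_k$ and lowers every other coordinate by at least $\kappa z_s$. If the process has not stopped at stage $s$, it follows that
\[
0<\max_l(X^s_l-X'_l)\le2r-\kappa\zeta_s,
\]
so $\zeta_s<2r/\kappa$. A trade lowers no coordinate by more than $2z_s$. Together with \eqref{eq:gap}, these bounds give
\[
X^\circ-(5r/\kappa)\one\le X^s\le Y^s\le X^\circ+(6r/\kappa)\one.
\]
Thus $X^s,Y^s\in\mathcal B$ and $Y^s-X^s\in\overline\cK$. By \eqref{eq:noreversal}, $f(Y^{s+1})\ge f(Y^s)$.

The gain $f(W+ae_k)-f(W)$ has a positive minimum over $W\in\mathcal B$ and $k$, and $f$ is uniformly continuous on bounded sets. Hence $z_s$ is bounded away from zero, and the process stops at some stage $s$. At that stage, $X^s\le X'$ and $\zeta_s\le(2r+a)/\kappa$. By \eqref{eq:gap},
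\[
f(X+Z)\le f(Y^s)\le f\Bigl(X'+Z+\frac{a(2r+a)}{\gamma\kappa}\one\Bigr).
\]
Letting $a\downarrow0$ proves \eqref{eq:chain}.

\pstep{3} We show that comparisons near $X^\circ$ are invariant to translation. Let $X$ and $X'$ be within $r/2$ of $X^\circ$, and let $Z$ be as before. If $f(X')\ge f(X)$, apply \eqref{eq:chain} to $X'+\epsilon\one$ and $X$, and let $\epsilon\downarrow0$. This gives $f(X'+Z)\ge f(X+Z)$. If $f(X')<f(X)$, then $f(X'+\epsilon\one)<f(X)$ for small $\epsilon>0$, and \eqref{eq:chain} gives $f(X+Z)\ge f(X'+\epsilon\one+Z)>f(X'+Z)$. Adding $Z$ therefore preserves the ranking exactly.

Any $D\in\R^N$ equals $Z-Z'$, where $Z'=2\|D\|(1,2,\ldots,N)$ and $Z=D+Z'$ both lie in $\overline\cK$. Adding $Z$ to $X$ and $X'$ is the same as adding $Z'$ to $X+D$ and $X'+D$. For $X,X'$ close to $X^\circ$ and small $D$, we conclude that
\begin{equation}\label{eq:translation}
f(X')\ge f(X)\quad\Longleftrightarrow\quad f(X'+D)\ge f(X+D).
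\end{equation}

\pstep{4} We show that $f$ is linear on $\overline\cK$. Define $\varphi(D)$ by $f(X^\circ+D)=f(X^\circ+\varphi(D)\one)$. Then $|\varphi(D)|\le\|D\|$ and $\varphi(s\one)=s$. For small $D$ and $D'$, two applications of \eqref{eq:translation} give
\[
f(X^\circ+D+D')=f\bigl(X^\circ+\varphi(D)\one+D'\bigr)=f\bigl(X^\circ+(\varphi(D)+\varphi(D'))\one\bigr).
\]
So $\varphi$ is additive and bounded near zero. Hence $\varphi(D)=w\cdot D$ near zero, for some $w\ge0$ with $w\cdot\one=1$.

Near $X^\circ$, the function $f$ is thus a strictly increasing function of $w\cdot X$. The same construction at a nearby base point yields the same $w$. As $\cK$ is connected, $w$ does not depend on the base point. It follows that $f$ is locally constant, and hence constant, on each convex slice $\{X\in\cK:w\cdot X=s\}$. A nonempty slice has $s\one$ in its closure, so $f$ equals $s$ on it. By continuity, $f(X)=w\cdot X$ on $\overline\cK$.

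\pstep{5} Let $g(x)$ be the certainty equivalent of receiving one with probability $x$ and zero otherwise. By (P1)--(P3), $g$ is continuous and strictly increasing, with $g(0)=0$ and $g(1)=1$. Each $X\in\overline\cK$ equals $\sum_lx_l(e_l+\cdots+e_N)$, so Step 4 gives
\[
f(X)=\sum_{l=1}^Nx_l\,g\Bigl(\frac{N-l+1}N\Bigr).
\]
This is \eqref{eq:dual} for every nonnegative lottery with finitely many equally likely outcomes. Every bounded nonnegative lottery is a limit in law of a uniformly bounded sequence of these. Both sides of \eqref{eq:dual} are continuous along such a sequence, so bidder 1 is dual.
\end{proof}

\subsection{Proof of Proposition~\ref*{prop:auction}}

We need two lemmas. The first says that a gain of fixed size outweighs a sufficiently rare bounded loss. The second adapts Lemma 2 of \citet{HeSunXu2026} to general preferences.

\begin{lemma}\label{lem:robust}
For every preference $C$ and all $M,s>0$, there is $\delta>0$ such that $C(S')>C(S)$ whenever $|S|,|S'|\le M$ and $\Prb(S'\ge S+s)\ge1-\delta$.
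\end{lemma}

\begin{proof}
Otherwise take counterexamples for $\delta=1,1/2,1/3,\ldots$. Along a subsequence, their joint laws converge to the law of a pair with $S'\ge S+s$ almost surely. By (P3), $C(S')\le C(S)$. This contradicts (P2).
\end{proof}

\begin{lemma}\label{lem:nooverbid}
If the type densities are positive on $T_m$, every equilibrium of the discriminatory auction has no overbidding.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cap}, capping bids at values never lowers surplus, and it raises surplus strictly whenever an overbid wins. By (P2), overbids win with probability zero in equilibrium. Suppose that $\Prb(t_{i1}<x<\sigma_{i1}(t_i))>0$ for some $i$ and $x$. With positive probability, this happens while all other bidders' values are below $x$. The highest bid is then a winning overbid, a contradiction. So first bids are at most first values almost surely. An overbid $b_j>t_j$ would therefore win whenever all rivals' first values are below $b_j$, which has positive probability.
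\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auction}]
Fix a reversal. Let the state $\ell$ be uniform on $\{1,\ldots,N\}$, and define the random variables
\[
X^+=X_\ell+a1_{\{\ell=k\}}-z(q_\ell+\Delta),\qquad Y^+=Y_\ell+a1_{\{\ell=k\}}-zq_\ell.
\]
The parameters below are chosen in the order in which they appear.

\pstep{1} We fix the tolerances. By \eqref{eq:reversal}, there is $\gamma\in(0,1)$ with
\begin{equation}\label{eq:margins}
C_1(X^+-2\gamma)>C_1(X_\ell+2\gamma),\qquad C_1(Y_\ell-2\gamma)>C_1(Y^++2\gamma).
\end{equation}
Put $M=Y_N+a+z(q_k+\Delta)+2$. This will bound every lottery that we evaluate with $C_1$. Take $\delta\in(0,1/N)$ from Lemma~\ref{lem:robust} for $(C_1,M,\gamma)$.

Let $A\subset\{\ell=k\}$ be an event of probability $\delta/2$. By (P2) and (P3), there is $\gamma'\in(0,\gamma)$ with
\begin{equation}\label{eq:margin2}
C_1(X_\ell+a1_A-2\gamma')>C_1(X_\ell+2\gamma').
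\end{equation}
Take $\delta'\in(0,\delta)$ from Lemma~\ref{lem:robust} for $(C_1,M,\gamma')$. Put $\bar v=1+y_1/d_1$. Let $\theta$ be the reciprocal of a positive integer, with $\theta(\bar v+q_k+\Delta)\le\gamma'/2$.

\pstep{2} We define values per lot. For a large integer $R$, bidder 1's low valuation consists of the following consecutive blocks, with value spread evenly within each block.
\begin{itemize}[itemsep=0pt]
\item For $l\le k$, block $l$ has $d_l$ lots and total value $x_l$.
\item The contested block has $\Delta$ lots and total value $a$.
\item For $l>k$, block $l$ has $R^{l-k}$ lots. Its total value is $x_{k+1}-a$ if $l=k+1$ and $x_l$ otherwise.
\end{itemize}
The high valuation is defined in the same way, with $y$ in place of $x$. It is at least as large on every lot. By \eqref{eq:ordered}, both valuations are nonincreasing for large $R$. Fix such an $R$, large enough that $\tau=(Y_N+1)/R$ satisfies $\tau(q_k+\Delta)\le\gamma'/2$. Values per lot are at most $\bar v-1$ throughout, and at most $Y_N/R$ after the contested block.

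Let $L$ be the total number of lots, and let $s_l$ be the number of lots up to the end of block $l$. The first $s_l$ lots are worth $X_l$ under the low valuation and $Y_l$ under the high one. We have $s_l=q_l$ for $l\le k$, and $s_l>q_l+\Delta$ for $l>k$.

Next consider bidder 2. For $\beta\in(0,1)$, let $\xi_\beta$ equal one with probability $\beta$ and zero otherwise. Call $h\ge\bar v$ \emph{$\beta$-strong} if
\begin{equation}\label{eq:strong}
C_2(Dh-\theta h\xi_\beta)<Dh-L\bar v\qquad\text{for }D=1,\ldots,L.
\end{equation}
The left side is at most $Dh-\theta h\beta$ if bidder 2 is risk averse. It equals $Dh-\theta h(1-g_2(1-\beta))$ if she is dual. In either case, all large $h$ are $\beta$-strong.

Put $\beta_k=\delta'/16$, and choose a $\beta_k$-strong value $h_k$. Take $\delta''\in(0,1)$ from Lemma~\ref{lem:robust} for $(C_2,Lh_k+1,\theta^2)$. Put $\beta'=\min\{\delta',\delta\delta''\}/16$. For each $l\ne k$, put $\beta_l=\beta'$ and choose a $\beta_l$-strong value $h_l$. In state $l$, bidder 2 values each of her first $L-s_l$ lots at $h_l$ and the rest at zero.

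\pstep{3} We define the auction. Choose an integer $K>\max_lh_l$ that is a multiple of $1/\theta$. Split each lot into $K$ units of equal value, so that $m=KL$ and all unit values are below one. Let $t^{\mathrm L}\le t^{\mathrm H}$ be bidder 1's two value vectors, and let $t^l$ be bidder 2's value vector in state $l$. Write $J=K(q_k+\Delta)$ for the last contested unit. For $\varepsilon>0$, put
\[
\mathcal L=t^{\mathrm L}+\varepsilon T_m,\qquad\mathcal H=t^{\mathrm H}+\varepsilon\one+\varepsilon T_m,\qquad\mathcal R_l=t^l+\varepsilon T_m.
\]
These sets have positive volume, and they lie in $T_m$ for small $\varepsilon$. Every type in $\mathcal H$ is above every type in $\mathcal L$.

Independently of $\ell$ and of one another, bidders are \emph{noisy} with probability $\varepsilon$. A noisy bidder draws her type from $U_{T_m}$. Otherwise bidder 1 draws from $\frac12U_{\mathcal L}+\frac12U_{\mathcal H}$, bidder 2 draws from $U_{\mathcal R_\ell}$, and each other bidder draws from $U_{\varepsilon T_m}$. The resulting types are independent, with densities bounded above and away from zero. Let $\Prb^0$ denote probability conditional on no bidder being noisy. When a bidder's type is fixed, \emph{no noise} means that none of her rivals is noisy. This has probability at least $1-n\varepsilon$.

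Choose $\varepsilon$ small enough that
\[
n\varepsilon\le\min\{\delta'/4,\delta''/2\},\qquad2m\varepsilon\le\gamma'/2,\qquad2K\varepsilon<\min\{z,1/R\}.
\]
Step 4 imposes finitely many further upper bounds on $\varepsilon$, none of which depends on the equilibrium.

Suppose that there is an equilibrium in which bidder 1's strategy is monotone. By Lemma~\ref{lem:nooverbid}, we may assume that no type overbids. Call a type \emph{regular} if its bid is optimal and, for bidder 1, if it belongs to the set on which her strategy is nondecreasing. Almost all types are regular.

\pstep{4} We show that bidder 2 wins nearly all that she wants. Take a regular type in $\mathcal R_l$, and suppose that $D=L-s_l\ge1$. She can bid $\bar v/K$ on her first $KD$ units and zero on the rest. With no noise, all rival bids are below $\bar v/K$, so she earns at least $Dh_l-L\bar v$. In any case she earns at least zero.

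Suppose that in equilibrium she wins at most $K(D-\theta)$ units with probability at least $\beta_l$. Her certainty equivalent is then at most $C_2(Dh_l-\theta h_l\xi_{\beta_l}+m\varepsilon)$. By \eqref{eq:strong} and (P3), the deviation is strictly better when $\varepsilon$ is small. So this probability is below $\beta_l$, and it is below $2\beta_l$ conditional on no noise.

Let $O$ be the event that bidder 1 wins at least $K(s_\ell+\theta)$ units. On $O$, bidder 2 wins at most $K(L-s_\ell-\theta)$ units. The event is impossible when $s_\ell=L$. Therefore
\begin{equation}\label{eq:overshoot}
\Prb^0(O)\le\delta'/8,\qquad\Prb^0(O,\ \ell\ne k)\le2\beta'.
\end{equation}

\pstep{5} We find a low type with a low payoff. By \eqref{eq:overshoot}, some regular type $t^\circ\in\mathcal L$ has $\Prb^0(O\mid t^\circ)\le\delta'/2$. Outside $O$, the units that she wins are worth at most $X_\ell+\theta\bar v+m\varepsilon\le X_\ell+\gamma'$. This bound fails with probability at most $\delta'/2+n\varepsilon\le\delta'$. By the choice of $\delta'$, her equilibrium surplus $S^\circ$ satisfies
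\begin{equation}\label{eq:lowpayoff}
C_1(S^\circ)<C_1(X_\ell+2\gamma').
\end{equation}

We will test two deviations for this type. For $v\in\{\tau,z+\theta\}$, let $b[v]$ bid $v/K$ on the first $J$ units and $2\varepsilon$ on the rest. She submits $b[v]\wedge t^\circ$. By Lemma~\ref{lem:cap}, her surplus is at least $\sum_{j\le Q}(t^\circ_j-b[v]_j)$ whenever $b[v]$ would win $Q$ or more units. With no noise, at most $m-Ks_\ell$ rival bids exceed $\varepsilon$, so $b[v]$ wins at least $Ks_\ell$ units. Her surplus is then at least
\begin{equation}\label{eq:basic}
X_\ell-v(q_\ell+\Delta)-2m\varepsilon.
\end{equation}

\pstep{6} We show that bidder 1 rarely wins more than $J$ units in state $k$. Let $E$ be the event that $\ell=k$ and fewer than $m-J$ of bidder 2's bids are at least $\tau/K$. On $E$, with no noise, $b[\tau]$ wins at least $J$ units. Combining this with \eqref{eq:basic}, the deviation gives type $t^\circ$ at least $X_\ell+a1_E-\gamma'$ whenever there is no noise. Its certainty equivalent therefore exceeds $C_1(X_\ell+a1_E-2\gamma')$. If $\Prb(E)\ge\delta/2$, then \eqref{eq:margin2} and \eqref{eq:lowpayoff} make it profitable. Hence
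\begin{equation}\label{eq:E}
\Prb(E)<\delta/2.
\end{equation}
Every type in $\mathcal H$ values unit $J+1$, if there is one, below $\tau/K$. If she wins that unit, bidder 2's bid number $m-J$ loses and must also be below $\tau/K$. In state $k$, a high type can thus win more than $J$ units only on $E$.

\pstep{7} We show that bidder 1 almost always bids below $z/K$ for the first contested unit, which is unit $Kq_k+1$. Call a regular type $t\in\mathcal H$ \emph{quiet} if $\Prb^0(O,\ \ell\ne k\mid t)\le\delta/4$. By \eqref{eq:overshoot} and Markov's inequality, the high types that are not quiet have $\Prb^0$-probability at most $8\beta'/\delta\le\delta''/2<1/2$. In particular, quiet types exist.

Suppose that a quiet type bids at least $z/K$ for the first contested unit. Put $\bar Q=J$ if $\ell=k$, and $\bar Q=\min\{m,K(s_\ell+\theta)\}$ otherwise. By Step 6, she wins at most $\bar Q$ units, except with probability $\delta/4+\delta/2+n\varepsilon\le\delta$. Since she does not overbid, her surplus is then at most what she would earn by winning exactly $\bar Q$ units. Those units include the first $Kq_\ell$, each with a bid of at least $z/K$. Her surplus is therefore at most
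\[
Y_\ell+a1_{\{\ell=k\}}+\theta\bar v+2m\varepsilon-zq_\ell\le Y^++\gamma.
\]
By the choice of $\delta$, her certainty equivalent is below $C_1(Y^++2\gamma)$.

She could instead bid $2\varepsilon$ on every unit, capped at her values. With no noise, this gives at least $Y_\ell-2m\varepsilon\ge Y_\ell-\gamma$, so its certainty equivalent exceeds $C_1(Y_\ell-2\gamma)$. By \eqref{eq:margins}, the deviation is profitable. Every quiet type therefore bids below $z/K$ for the first contested unit.

By monotonicity, so does every regular type in $\mathcal L$. This is the only place where monotonicity is used. Let $G$ be the event that no rival of bidder 2 is noisy and bidder 1 bids below $z/K$ for the first contested unit. We have shown that $\Prb(G)\ge1-\delta''/2-n\varepsilon\ge1-\delta''$.

\pstep{8} We bound bidder 2's bids in state $k$. Take a regular type in $\mathcal R_k$ with equilibrium bid $b$. Consider lowering to $z/K$ every bid that exceeds this level, and put $\Psi=\sum_j(b_j-z/K)_+$. Only her first $m-Kq_k$ bids can be affected, since her later values are at most $\varepsilon$. On $G$, at most $Kq_k$ rival bids are at least $z/K$. Each lowered bid therefore wins both before and after the change, and her surplus rises by $\Psi$.

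Both surpluses lie in $[0,Lh_k+1]$. By the choice of $\delta''$, the deviation would be profitable if $\Psi\ge\theta^2$. Hence $\Psi<\theta^2$, and fewer than $\theta K$ of her bids are at least $(z+\theta)/K$.

\pstep{9} Finally, let type $t^\circ$ deviate to $b[z+\theta]\wedge t^\circ$. In state $k$, with no noise, Step 8 shows that $b[z+\theta]$ almost surely wins at least $J-\theta K$ units. These are worth at least $X_k+a-\theta\bar v$ and cost at most $(z+\theta)(q_k+\Delta)$. In the other states we use \eqref{eq:basic}. With no noise, her surplus is thus almost surely at least
\[
X^+-\theta(\bar v+q_k+\Delta)-2m\varepsilon\ge X^+-\gamma.
\]
By the choice of $\delta$, the certainty equivalent of this deviation exceeds $C_1(X^+-2\gamma)$. By \eqref{eq:margins} and \eqref{eq:lowpayoff},
\[
C_1(X^+-2\gamma)>C_1(X_\ell+2\gamma)\ge C_1(X_\ell+2\gamma')>C_1(S^\circ).
\]
The regular type $t^\circ$ has a profitable deviation, which is a contradiction.
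\end{proof}

\end{document}
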